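# On the Error Probability of Bethe Hessian Estimators of the Number of Communities in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of communities $K$ in a network is often estimated by counting the negative eigenvalues of the Bethe Hessian matrix $\mathbf H_\zeta$. This estimator is known to be consistent in several sparse regimes. In this article, we determine how often it fails. We work with degree-corrected block models on $N$ nodes, whose expected degrees may be bounded or grow like $\exp(o(\sqrt{\log N}))$, and with an interval of values of $\zeta$ that is nonempty down to the Kesten–Stigum threshold. For fixed $\zeta$ outside an explicit discrete set, the error probability is $N^{-I(\zeta)+o(1)}$, where $I$ is an explicit step function that does not depend on the model. For generic $\zeta$ we obtain the error probability up to a factor $1+o(1)$, and for growing $\zeta$ we show that it is $N^{-(1/2+o(1))\zeta^2}$. The errors come from small dense subgraphs, and we compute $I$ by finding the largest non-backtracking spectral radius of a graph with a given cyclomatic number. Deleting these subgraphs gives a polynomial-time estimator whose error probability is smaller than every power of $N$.

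**Keywords:** Bethe Hessian; Community number estimation; Degree-corrected block model; Error exponent; Non-backtracking matrix; Sparse networks.

## 1. Introduction

Most methods for finding communities in a network take the number of communities $K$ as an input, so $K$ has to be estimated first. For sparse networks, Saade, Krzakala, and Zdeborová (2014) proposed to count the negative eigenvalues of the Bethe Hessian $\mathbf H_\zeta$, a sparse symmetric matrix with one scalar parameter $\zeta$.

The consistency of this estimator has been established in stages. Le and Levina (2022) treated expected degrees of order $\omega(\log N)$. Hwang, Xu, Chatterjee, and Bhattacharyya (2023) gave an interval of valid $\zeta$ for the degree-corrected block model (DCBM) with degrees that are $\omega(1)$ and $o(\log N)$. For block models with a common expected degree $d$, the Kesten–Stigum threshold was reached by Stephan and Zhu (2025) when $d\ge2$, and by Dong and McKenzie (2026) when $d>1$.

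Much less is known about the probability of error. The bound of Hwang et al. (2023) decays more slowly than every power of $N$, and the later theorems assert that the probability tends to zero. *To our knowledge, the order of the error probability has not been determined for any sparse block model.* We determine it here. Our contributions are as follows.

- We strengthen Theorem 3.3 of Hwang et al. (2023) by replacing its probability bound with matching upper and lower bounds (Theorem 3.4). The result holds down to the Kesten–Stigum threshold. It allows bounded or growing degrees, unequal expected degrees, unbalanced communities, and growing $K$.
- We show that, outside an event of superpolynomially small probability, the eigenvalue count splits into a population term and the contribution of one small subgraph (Proposition 3.2). We then solve the extremal problem that identifies the most likely harmful subgraphs (Proposition 3.3).
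- We give a data-driven, polynomial-time estimator whose error probability is at most $\exp(-\exp((\log N)^{1/3}))$ (Theorem 4.1).

Section 2 introduces the model and reviews earlier results. Section 3 states the results on the Bethe Hessian, Section 4 presents the estimator, and Section 5 discusses limitations. The proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1. Notation

All graphs are finite and simple. A graph $J$ has $v(J)$ nodes and $e(J)$ edges. Its *excess* is $\mathrm{ex}(J)=e(J)-v(J)$, and its *cyclomatic number* $c(J)$ is its excess plus its number of components. A *core* is a connected graph with minimum degree at least 2.

A walk is *non-backtracking* if it never reverses the step just taken. The non-backtracking matrix $\mathbf{NB}(J)$ is indexed by directed edges. Its $((i,j),(k,l))$ entry is 1 if $j=k$ and $l\ne i$, and is 0 otherwise. Its spectral radius is denoted by $\varrho(J)$.

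For a symmetric matrix $\mathbf M$, we write $\mathsf n(\mathbf M<x)$ for the number of eigenvalues below $x$, and $\|\mathbf M\|$ for the spectral norm. Limits are taken as $N\to\infty$, and $r:=\lfloor\sqrt{\log N}\rfloor$.

### 2.2. Network Generative Model

The DCBM has labels $z_i\in[K]$, degree parameters $\psi_i\in(0,1]$, and a positive definite $K\times K$ matrix $\mathbf B$ of probabilities with largest entry $b_{\max}$. We condition on the labels and the degree parameters. Put $\bar P_{ij}=\psi_i\psi_jB_{z_iz_j}$, and let $\mathbf P$ be $\bar{\mathbf P}$ with its diagonal set to zero. The network $G$, with adjacency matrix $\mathbf A$, contains each edge $ij$ independently with probability $P_{ij}$. All parameters may depend on $N$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf P$, let $K(x):=|\{i:\mu_i\ge x\}|$, and let $\Delta:=Nb_{\max}$. Since $\mathbf P\preceq\bar{\mathbf P}$, at most $K$ of the $\mu_i$ are positive. Our standing conditions are

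$$0\le P_{ij}\le\Delta/N,\qquad \mu_1\ge1,\qquad \log\Delta=o(\sqrt{\log N}).\tag{1}$$

They imply $\|\mathbf P\|=\mu_1\le\Delta$. Throughout, $m=m_N$ is any integer sequence with

$$m\ge(\Delta\log N)^2,\qquad \log m=o(\sqrt{\log N}).\tag{2}$$

### 2.3. The Bethe Hessian Matrix

For a graph $J$ with adjacency matrix $\mathbf A_J$ and diagonal degree matrix $\mathbf D_J$, and for $\zeta>1$, define

$$\mathbf H_\zeta(J):=(\zeta^2-1)\mathbf I+\mathbf D_J-\zeta\mathbf A_J,\qquad \mathcal H_\zeta(J):=\frac{\mathbf H_\zeta(J)}{\zeta^2-1}.$$

The estimator under study is $\hat K_\zeta:=\mathsf n(\mathbf H_\zeta(G)<0)$.

### 2.4. Review of Earlier Results

Let $d_i$ be the expected degree of node $i$, let $d_{\min}=\min_i d_i$, and put
$$\beta=\lambda_{\min}(\mathbf B)\,d_{\min}\min_k\sum_{i:z_i=k}\psi_i^2/d_i.$$
(We read the quantity $N_K$ of Hwang et al. as this minimum over $k$.) Theorem 3.3 of Hwang et al. (2023) assumes balanced communities and that $\Delta$ is $\omega(1)$ and $o(\log N)$. It states that $\hat K_\zeta=K$ for $\zeta$ between the roots of $\zeta^2-\beta\zeta+d_{\min}-1$, with error probability at most

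$$\exp\big[-(\zeta/\sqrt\Delta)^{3/2-\delta}\big],\qquad \delta\in(0,3/2).\tag{3}$$

Stephan and Zhu (2025, Theorem 3) and Dong and McKenzie (2026, Theorem 2.1) consider fixed block models with a common expected degree $d$. They show, in particular, that $\hat K_{\sqrt d+\varepsilon}$ counts the population eigenvalues above $\sqrt d$ with probability $1-o(1)$, for small $\varepsilon>0$. Stephan and Zhu also treat polylogarithmic degrees. These results build on the analysis of the non-backtracking spectrum begun by Bordenave, Lelarge, and Massoulié (2018), which Stephan and Massoulié (2022) extended to inhomogeneous graphs. That analysis discards all graphs with two short cycles close together, an event of probability at least of order $1/N$. To find the error probability, one has to work inside this event.

The idea that small dense subgraphs, called tangles, govern the probability of spectral outliers is due to Friedman (2008), in the setting of random regular graphs. It was developed by Friedman and Kohler (2019). Chen, Garza-Vargas, Tropp, and van Handel (2024, Theorem 3.6) obtained a staircase of exponents for the permutation model of fixed degree, where the relevant tangles are nodes with many self-loops. Theorem 3.4 is a counterpart for block models, with different extremal graphs and a different proof. Borrowed techniques are credited where they are used.

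## 3. Theoretical Results on the Bethe Hessian Matrices

We reach the main theorem through three intermediate results. The first describes which graphs have a negative Bethe Hessian eigenvalue. For $t>1$, put
$$\sigma_t(J):=\min\{\mathbf x^T\mathbf H_t(J)\mathbf x:\|\mathbf x\|_\infty=1\}.$$

**Lemma 3.1.** *(a) If $J$ is a nonempty subgraph of $J'$, then $\sigma_t(J')\le\sigma_t(J)$. (b) If $J$ is a core, then $\sigma_t(J)$ has the same sign as $t-\varrho(J)$.*

The second result locates the spurious eigenvalues. A *tangle* is a core with positive excess and at most $7r$ edges. It is *short* if it has at most $3r$ edges. Let $F=F(G)$ be the union of all tangles in $G$. Let $G_0$ be obtained from $G$ by deleting every edge that lies in a short tangle.

**Proposition 3.2.** *Let $\mathbf P$ be any symmetric matrix with zero diagonal that satisfies (1), and fix $\varepsilon>0$. There is $\kappa=\kappa(\varepsilon)>0$ such that the following holds for large $N$, with $\eta:=e^{-\kappa r}$. On an event $\Omega$ of probability at least $1-e^{-m}$, we have $v(F)\le e(F)\le7rm$ and, for all $\zeta\ge(1+\varepsilon)\sqrt{\mu_1}$,*

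$$K(\zeta+\eta)+\mathsf n(\mathcal H_\zeta(F)<-\eta)\ \le\ \hat K_\zeta\ \le\ K(\zeta-\eta)+\mathsf n(\mathcal H_\zeta(F)<\eta),\tag{4}$$

$$K(\zeta+\eta)\ \le\ \mathsf n(\mathbf H_\zeta(G_0)<0)\ \le\ K(\zeta-\eta).\tag{5}$$

A fixed core of excess $k\ge1$ appears in the DCBM with probability about $N^{-k}$. We therefore need the least excess at which a core can have $\varrho>\zeta$.

Write an integer $c\ge1$ uniquely as $c=n(n+1)/2+b$ with $n\ge1$ and $0\le b\le n$. Let $Q_c$ consist of a clique on $n+2$ nodes and, if $b\ge1$, one more node joined to $b+1$ of them. It is a core with cyclomatic number $c$. Let $t_c$ be the root in $[n,n+1)$ of

$$(t-n)(t^2+t+n)(t^2+b)=b(t+1)(t^2+bt-nt+n).\tag{6}$$

| $c$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $t_c$ (rounded) | 1 | 1.521 | 2 | 2.275 | 2.629 | 3 |

**Proposition 3.3.** *The root $t_c$ exists, is unique, is strictly increasing in $c$, and equals $\varrho(Q_c)$. Moreover, for $\zeta>t_c$:*

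*(a) Every connected graph $J$ with $c(J)\le c$ satisfies $\sigma_\zeta(J)\ge(\zeta-1)(\zeta-t_c)$. In particular, $Q_c$ maximizes $\varrho$ among cores with cyclomatic number $c$.*

*(b) All but finitely many cores $J$ with $c(J)=c+1$ satisfy $\sigma_\zeta(J)\ge(\zeta-1)(\zeta-t_c)/2$.*

Part (a) is a non-backtracking analogue of Rowlinson's (1988) theorem on the largest adjacency eigenvalue of a graph with a given number of edges.

We can now define the exponent and the interval:

$$I(\zeta):=\max\{c:t_c\le\zeta\},\qquad \mathcal J:=\big[(1+\varepsilon)\sqrt{\mu_1},\ \mu_K-\eta\big].$$

With $n=\lfloor\zeta\rfloor$, we have $n(n+1)/2\le I(\zeta)\le n(n+3)/2$. Let $X_J$ be the number of copies of $J$ in $G$, so that
$$\mathbb EX_J=\frac1{|\mathrm{Aut}(J)|}\sum_{f:V(J)\hookrightarrow[N]}\ \prod_{ab\in E(J)}P_{f(a)f(b)}.$$

**Theorem 3.4.** *Let $G$ follow a DCBM satisfying (1). Fix $0<\delta<\varepsilon$, and let $\zeta=\zeta_N\in\mathcal J$.*

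*(a) For large $N$, with probability at least $1-e^{-m}$, $\hat K_{\zeta'}\ge K$ for all $\zeta'\in\mathcal J$.*

*(b) We have*
$$\mathbb P\big(\hat K_{\zeta'}\ne K\text{ for some }\zeta'\in\mathcal J,\ \zeta'\ge\zeta\big)\le N^{-(1-o(1))I(\zeta-\delta)},$$
$$\mathbb P(\hat K_\zeta>K)\ge N^{-(1+o(1))I(\zeta+\delta)}.$$

*(c) Suppose that $\zeta$ is fixed and $t_k<\zeta<t_{k+1}$. Then $\mathbb P(\hat K_\zeta\ne K)=N^{-k+o(1)}$, and this probability is $\Theta(N^{-k})$ if $\Delta$ is bounded. The family $\mathcal F_\zeta$ of cores with excess $k$ and $\varrho\ge\zeta$ is finite and nonempty, up to isomorphism. If no member has $\varrho=\zeta$, then*
$$\mathbb P(\hat K_\zeta\ne K)=(1+o(1))\sum_{J\in\mathcal F_\zeta}\mathbb EX_J.\tag{7}$$

**Corollary 3.5.** *In the setting of Theorem 3.4, if $\zeta\to\infty$, then $\mathbb P(\hat K_\zeta\ne K)=N^{-(1/2+o(1))\zeta^2}$.*

This follows from part (b), since $I(\zeta)=\zeta^2/2+O(\zeta)$.

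*Remark 1.* The interval $\mathcal J$ is nonempty for large $N$ once $\mu_K\ge(1+2\varepsilon)\sqrt{\mu_1}$, which is the Kesten–Stigum condition with an arbitrarily small margin. If $d_{\min}\ge2$, then $\mathcal J$ eventually contains every $\zeta$ in the interval of Hwang et al. for which (3) tends to zero. Indeed, such a $\zeta$ is $\omega(\sqrt{\mu_1})$. It is also at most $\beta-(d_{\min}-1)/\beta\le\beta-1/\Delta$, while $\mu_K\ge\beta-\Delta/N$. In their regime the bound (3) is $N^{-o(1)}$, whereas the true error probability is $N^{-(1/2+o(1))\zeta^2}$.

*Remark 2.* The condition for (7) excludes only finitely many $\zeta$ in each compact subinterval of $(t_k,t_{k+1})$. It holds for every rational non-integer $\zeta$, because $\varrho(J)$ is an algebraic integer.

*Remark 3.* The exponent improves as $\zeta$ moves toward the upper end of $\mathcal J$. For example, take two equal communities with edge probabilities $5.8/N$ within and $0.2/N$ between, so that $\mu_1\to3$ and $\mu_2\to2.8$. The error probability has order $N^{-2}$, $N^{-3}$, $N^{-4}$ and $N^{-5}$ for $\zeta$ in $(\sqrt3,2)$, $(2,t_4)$, $(t_4,t_5)$ and $(t_5,2.8)$, respectively.

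## 4. Empirical Method for Estimation of K

The interval $\mathcal J$ depends on unknown parameters, and Theorem 3.4 shows that even an oracle choice of a bounded $\zeta\in\mathcal J$ leaves a polynomial error probability. Inequality (5) resolves both difficulties. It has no tangle term, and it allows us to read $\mu_1$ off the data.

**Algorithm 4.1.** *Input:* the network $G$ and a margin $\varepsilon>0$.

1. If some degree exceeds $e^r$, return $\hat K=1$.
2. Form $G_0$ by deleting all edges that lie in short tangles.
3. Let $\hat\mu$ be the largest $t\in\{1+i/N:1\le i\le N^2\}$ for which $\mathbf H_t(G_0)$ has a negative eigenvalue. If there is none, put $\hat\mu=1$.
4. Put $\hat\zeta=(1+\varepsilon)\sqrt{\hat\mu}$, and return $\hat K=\mathsf n(\mathbf H_{\hat\zeta}(G_0)<0)$.

After Step 1, there are at most $3rN(6re^r)^{3r}=N^{4+o(1)}$ connected subgraphs with at most $3r$ edges. The algorithm therefore runs in polynomial time.

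**Theorem 4.1.** *Let $G$ follow a DCBM satisfying (1) and $\mu_K\ge(1+2\varepsilon)\sqrt{\mu_1}$. For every sequence $m$ satisfying (2) and all large $N$, the output of Algorithm 4.1 satisfies $\mathbb P(\hat K\ne K)\le e^{-m}$. In particular, $\mathbb P(\hat K\ne K)\le\exp(-\exp((\log N)^{1/3}))$ for large $N$.*

## 5. Discussion

On the interval $\mathcal J$, the dominant error of the Bethe Hessian estimator is overestimation caused by a small dense subgraph. The model determines the interval and the prefactor in (7), while the exponent depends on $\zeta$ alone.

Several questions remain. At a jump point $\zeta=t_k$, we only show that the exponent lies between $k-1$ and $k$. We do not treat $\zeta\le\sqrt{\mu_1}$, so we do not recover the results of Stephan and Zhu and of Dong and McKenzie at the bulk edge or for negative $\zeta$. We do not claim that the rate in Theorem 4.1 is optimal among all estimators. Finally, our results are asymptotic, and we have not studied Algorithm 4.1 numerically.

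## Appendix A. Deterministic Results

Put $g_t(a,b)=2tab-a^2-b^2=2(t-1)ab-(a-b)^2$. Then

$$\mathbf x^T\mathbf H_t(J)\mathbf x=(t^2-1)\sum_ix_i^2-\sum_{ij\in E(J)}g_t(x_i,x_j),\qquad (t^2-1)a^2-g_t(a,b)=(ta-b)^2.\tag{A.1}$$

In particular, $\sigma_t(J)$ is attained at a nonnegative vector. We also have

$$g_t(a,b)\le g_t(a',b')\quad\text{if }0\le a\le a'\le tb'\text{ and }0\le b\le b'\le ta'.\tag{A.2}$$

To see this, note first that $g_t(a',b')=a'(tb'-a')+b'(ta'-b')\ge0$. If $g_t(a,b)>0$, scale $(a,b)$ up until, say, $a=a'$. This does not decrease $g_t$, and $g_t(a',\cdot)$ is increasing on $[0,ta']$.

### A.1. Proof of Lemma 3.1

(a) We use a variant of the extension of vectors along pendant trees, which appears in Dong and McKenzie (2026). Extend a nonnegative minimizer $\mathbf x$ for $J$ by zero, and put $y_i=\max_jt^{-\mathrm{dist}_{J'}(i,j)}x_j$. Then $\mathbf y\ge\mathbf x$, $\|\mathbf y\|_\infty=1$, and $y_i\le ty_j$ whenever $i$ and $j$ are adjacent in $J'$.

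If $y_i>x_i$, then $i$ has a neighbor $p(i)$ with $y_{p(i)}=ty_i$. The edges $\{i,p(i)\}$ are distinct. In (A.1), pair each such node with its edge. The pair contributes $0$ to the form of $(J',\mathbf y)$ and a nonnegative amount to the form of $(J,\mathbf x)$. The other node terms agree. By (A.2), each remaining edge of $J'$ contributes $-g_t(y_i,y_j)\le\min\{0,-g_t(x_i,x_j)\}$. This proves (a).

(b) Suppose $\sigma_t(J)\ge0$. The least eigenvalue $\nu\ge0$ of $\mathbf H_t(J)$ has a positive eigenvector $\mathbf x$, by the Perron–Frobenius theorem. Put $f_{(i,j)}=tx_j-x_i$. The eigenvalue equation gives
$$(\mathbf{NB}(J)\mathbf f)_{(i,j)}=tf_{(i,j)}-\nu x_j.$$
Every directed edge of a core has a successor. Hence, if $f_{(i,j)}\le0$, some successor also has $f\le0$. Repeating this produces an infinite walk along which $\mathbf x$ strictly decreases, which is impossible. So $\mathbf f>0$. It follows that $\varrho(J)=t$ if $\nu=0$, and $\varrho(J)<t$ if $\nu>0$.

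If $\sigma_t(J)<0$, continuity gives $t'>t$ with $\sigma_{t'}(J)=0$, and so $\varrho(J)=t'>t$. ∎

### A.2. Proof of Proposition 3.3

**Step 1: a criterion for split graphs.** Call a graph *split* if it consists of a clique on $n+2\ge3$ nodes and pairwise nonadjacent outer nodes of degrees $b_i+1$, with $0\le b_i\le n$. Its cyclomatic number is $c=n(n+1)/2+\sum_ib_i$. Let $t\ge n$ and $t>1$, and put
$$\theta=t-n,\qquad\alpha=t^2+t+n,\qquad\text{so that}\quad\alpha-t(n+2)=(t-1)\theta.$$

Let $\mathbf 1_i$ be the indicator vector of the neighbors of the $i$th outer node. The Schur complement of $\mathbf H_t$ on the clique is
$$\alpha\mathbf I-t\mathbf 1\mathbf 1^T+\sum_i\Big(\mathrm{diag}(\mathbf 1_i)-\frac{t^2}{t^2+b_i}\mathbf 1_i\mathbf 1_i^T\Big).$$
Since $\mathrm{diag}(\mathbf 1_i)\succeq\mathbf 1_i\mathbf 1_i^T/(b_i+1)$, this is at least $\alpha\mathbf I-\mathbf R-t\mathbf 1\mathbf 1^T$, where
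$$\mathbf R=\sum_i\tau_i\frac{\mathbf 1_i\mathbf 1_i^T}{b_i+1},\qquad\tau_i=\frac{(t^2-1)b_i}{t^2+b_i}.$$

Let $\tau=\sum_i\tau_i\ge\|\mathbf R\|$. If $\tau<\alpha$, then
$$(\alpha\mathbf I-\mathbf R)^{-1}\preceq\frac{\mathbf I}{\alpha}+\frac{\mathbf R}{\alpha(\alpha-\tau)}.$$
Consequently $t\mathbf 1^T(\alpha\mathbf I-\mathbf R)^{-1}\mathbf 1\le1$, and hence $\mathbf H_t\succeq0$, provided that
$$t\sum_i\tau_i(b_i+1)\le(t-1)\theta(\alpha-\tau).$$
This condition itself forces $\tau<\alpha$. It rearranges to

$$\sum_if(b_i)\le\frac{\theta\alpha}{t+1},\qquad f(b):=\frac{b\,[t(b+1)+(t-1)\theta]}{t^2+b}.\tag{A.3}$$

Put $\chi_n(b)=b(n-b)/(t^2+b)$. Direct expansion gives
$$f(b)=b-(t-1)\chi_n(b),\qquad\frac{\theta\alpha}{t+1}=\frac{t(t+1)-n(n+1)}2+\frac{(t-1)\theta(\theta+1)}{2(t+1)}.$$
So (A.3) is equivalent to

$$\frac{c-t(t+1)/2}{t-1}\le\frac{\theta(\theta+1)}{2(t+1)}+\sum_i\chi_n(b_i).\tag{A.4}$$

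**Step 2: the graph $Q_c$.** Equation (6) says that (A.3) is an equality for $Q_c$. If $b=0$, its only root in $[n,n+1)$ is $n=\varrho(Q_c)$.

Let $b\ge1$. At $t=n$ we have $f(b)>0=\theta\alpha/(t+1)$, and at $t=n+1$ we have $f(b)\le n<\theta\alpha/(t+1)$. So a root exists. The matrix $\mathbf R$ has rank one, so the bound on $(\alpha\mathbf I-\mathbf R)^{-1}$ is an equality. The vector $(\alpha\mathbf I-\mathbf R)^{-1}\mathbf 1$ is constant on the neighbors of the outer node, and at a root it is therefore a null vector of the Schur complement. Thus $\sigma_t(Q_c)=0$ at any root. By Lemma 3.1(b), the root equals $\varrho(Q_c)$ and is unique. Since $f$ is strictly increasing in $b$, the sequence $t_c$ is strictly increasing.

**Step 3: every split graph with cyclomatic number $c\ge2$ has $\mathbf H_{t_c}\succeq0$.** Write $c=n_0(n_0+1)/2+b$ with $0\le b\le n_0$, and put $t=t_c$ and $\theta_0=t-n_0\in[0,1)$. The split graph has parameter $n=n_0-j$ for some $j\ge0$. With $s=j(j+1)/2\ge j$, we have $\sum_ib_i=b+jn+s$. Since (A.4) is an equality for $Q_c$, it suffices to prove

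$$\frac{s+j\theta_0}{t+1}+\sum_i\chi_n(b_i)\ge\chi_{n_0}(b).\tag{A.5}$$

This is trivial if $b=n_0$, so assume $b\le n_0-1$.

The function $\chi_n$ is concave on $[0,n]$ and vanishes at both ends. Its $n$-periodic extension $\tilde\chi_n$ is therefore subadditive. For two arguments in $[0,n]$ with sum at most $n$, this follows from concavity. For a larger sum, apply the same argument to $\chi_n(n-\cdot)$. Hence
$$\sum_i\chi_n(b_i)\ge\tilde\chi_n(b+s)\ge\frac{b(n-b-s)}{t^2+b}=\chi_{n_0}(b)-\frac{(j+s)b}{t^2+b}.$$
If $b+s\le n$, the second inequality holds because $x/(t^2+x)$ is increasing. Otherwise its right side is nonpositive.

Put
$$\xi=1-\frac{(t+1)b}{t^2+b}=\frac{t(t-b)}{t^2+b}\in\Big[\frac1{t+1},1\Big].$$
Then (A.5) follows from $s+j\theta_0\ge(j+s)(1-\xi)$. As $s\ge j$, it is enough to show that $\theta_0\ge1-2\xi$.

The function $p(x)=x[t^2+2t-x-(1-\xi)(t-1)]$ is increasing for $x\le1$. Equation (6) reads $p(\theta_0)=(1-\xi)t(b+1)$. Also,
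$$b=\frac{(1-\xi)t^2}{t+\xi}\ge(1-\xi)(t-\xi),\qquad p(1-2\xi)=(1-2\xi)(t+1)(t+\xi).$$
Therefore
$$p(\theta_0)-p(1-2\xi)\ge\xi\big[\xi t^2+(4\xi-\xi^2)t+2\xi-(t+1)\big]\ge\xi(t+1)\big[\xi(t+2)-1\big]>0.$$
This proves (A.5).

**Step 4: reduction to split graphs.** Let $J$ be connected with $c(J)\le c$. Let $\mathbf x\ge0$ attain $\sigma_\zeta(J)$, with $x_o=1$. Choose a spanning tree that contains all edges at $o$, and root it at $o$. Let $\pi(i)$ be the parent of $i$, and let $E^\circ$ be the set of non-tree edges. By (A.1),
$$\sigma_\zeta(J)=\zeta^2-1+\sum_{i\ne o}(\zeta x_i-x_{\pi(i)})^2-\sum_{ij\in E^\circ}g_\zeta(x_i,x_j).$$
Put $y_i=\max\{x_i,1/\zeta\}$. Then $(\zeta y_i-1)^2\le(\zeta x_i-x_{\pi(i)})^2$, so (A.2) gives

$$\sigma_\zeta(J)\ge\zeta^2-1+\sum_{i\ne o}(\zeta y_i-1)^2-\sum_{ij\in E^\circ}g_\zeta(y_i,y_j)=\mathbf y^T\mathbf H_\zeta(J^*)\mathbf y.\tag{A.6}$$

Here $J^*$ consists of $E^\circ$ and all edges from $o$ to the other nodes. If $|E^\circ|<c$, add new nodes with $y_i=1/\zeta$, joined to $o$, and add edges among them until $|E^\circ|=c$. This does not increase the right side of (A.6).

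Next we shift edges, as in Brualdi and Hoffman (1985). Number the nodes in decreasing order of $y_i$, starting with $o$. Whenever $i<j$ is an edge and $i'<j'$ is a non-edge with $i'\le i$ and $j'\le j$, replace the former by the latter. This preserves the edges at $o$ and, by (A.2), does not increase the form. The process terminates.

At the end, let $a\ge3$ be the largest index for which $\{a-1,a\}$ is an edge. The first $a$ nodes form a clique, and every later node has all its neighbors among the first $a-1$. So we may assume that $J^*$ is split, with cyclomatic number $c$.

**Step 5: proof of (a).** Write $y_i=w_i+(1-w_i)/\zeta$ with $w_i\in[0,1]$. For $t>1$ and $u=1/t$, put $y_i(t)=w_i+u(1-w_i)$. Then
$$\phi(t):=\frac{\mathbf y(t)^T\mathbf H_t(J^*)\mathbf y(t)}{t-1}=t+1+(t-1)\sum_{i\ne o}w_i^2-\sum_{ij\in E^\circ}h_{ij},$$
where $h_{ij}=2y_i(t)y_j(t)-u(1-u)(w_i-w_j)^2$. We have
$$\partial_uh_{ij}\ge2(w_i+w_j-2w_iw_j)-(w_i-w_j)^2\ge0,$$
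so $\phi'\ge1$. If $c\ge2$, Step 3 gives $\phi(t_c)\ge0$. If $c=1$, the formula gives $\phi(1+)=0$. In both cases $\phi(\zeta)\ge\zeta-t_c$, which is the inequality in (a). The statement on $\varrho$ follows from Lemma 3.1(b).

**Step 6: proof of (b).** A finiteness principle of this kind goes back to Friedman (2008). Put $a_0=(\zeta-1)(\zeta-t_c)/2$. Let $J$ be a core with $c(J)=c+1$ and $\sigma_\zeta(J)<a_0$, and let $\mathbf x$ be a minimizer. The degrees of $J$ are at least 2 and satisfy $\sum_i(\deg i-2)=2c$. Hence
$$a_0>\zeta\sum_{ij\in E(J)}(x_i-x_j)^2+(\zeta-1)\sum_i(\zeta+1-\deg i)x_i^2\ge(\zeta-1)^2\|\mathbf x\|_2^2-2c(\zeta-1).$$
It follows that $\sum_{ij\in E(J)}g_\zeta(x_i,x_j)\le(\zeta-1)(2\|\mathbf x\|_2^2+2c)\le C$, where $C$ depends only on $\zeta$ and $c$.

Delete an edge with $g_\zeta\le C/e(J)$. Each resulting component has cyclomatic number at most $c$, since both sides of a bridge in a core contain a cycle. Part (a) now gives $a_0>2a_0-C/e(J)$. Thus $e(J)<C/a_0$. ∎

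## Appendix B. Proof of Proposition 3.2

Put $q=m^2$. Call a quantity *negligible* if, for large $N$, its norm is at most $e^{-\kappa r}$ for some $\kappa>0$ that depends only on $\varepsilon$. We write $\approx$ for equality up to a negligible term. By (2), negligibility survives multiplication by $m^{O(1)}$, and $m^{O(r)}=N^{o(1)}$.

For a symmetric matrix $\mathbf W$ with zero diagonal, let $W^{(\ell)}_{ij}$ be the sum of $\prod_{k=1}^\ell W_{\gamma_{k-1}\gamma_k}$ over all non-backtracking walks $\gamma$ of length $\ell$ from $i$ to $j$ in the complete graph. The matrix $\mathbf W^{(\ell)}$ is symmetric, and $\mathbf W^{(0)}=\mathbf I$.

### B.1. Tangles

We use two elementary facts.

**(T1)** *If a core $J$ of positive excess is not contained in a graph $\Gamma$, then $\mathrm{ex}(\Gamma\cup J)\ge\mathrm{ex}(\Gamma)+1$.*

This is clear if the two graphs are disjoint. Otherwise, every new node meets at least two new edges, and some new edge meets an old node. So there are more new edges than new nodes.

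Adding tangles one at a time, we obtain $\mathrm{ex}(F)\ge e(F)/(7r)$. Also, if $\mathrm{ex}(F)\ge j$, then some union of at most $j$ tangles has excess at least $j$.

**(T2)** *In a graph without short tangles, at most two non-backtracking walks of a given length $\ell\le r$ lead from one given node to another.*

The union of three such walks is connected and has at most $3r$ edges, so it contains at most one cycle. In a tree there is at most one such walk. In a unicyclic graph, the walk is determined by its endpoints, its length, and its direction around the cycle.

**Lemma B.1.** *Let $\Gamma$ be a fixed, possibly empty, graph on at most $m^3$ nodes of $[N]$. Uniformly in $\Gamma$ and $1\le j\le m^3$,*
$$\mathbb P\big(\mathrm{ex}(F(G\cup\Gamma))\ge j\big)\le N^{c(\Gamma)-(1-o(1))j}.$$

*Proof.* On this event, $G\cup\Gamma$ has a subgraph $J$ of excess at least $j$ with at most $7rj$ edges and at most $7rj$ nodes. Suppose that $a$ of its edges and $w$ of its nodes are not in $\Gamma$. Then $a-w=\mathrm{ex}(J)-\mathrm{ex}(J\cap\Gamma)\ge j-c(\Gamma)$. A union bound over these nodes and edges gives
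$$\sum_{a,w}N^w(m^3+7rj)^{2a}(\Delta/N)^a\le m^{O(rj)}N^{c(\Gamma)-j}.\qquad∎$$

### B.2. Moment Estimates

Call a graph on $[N]$ *typical* if it has no short tangle and, with $\mathbf W$ equal to its adjacency matrix minus $\mathbf P$,

$$\text{all degrees are at most }q,\qquad\|\mathbf W^{(\ell)}\|\le m^{10}\mu_1^{\ell/2},\qquad\|\mathbf P\mathbf W^{(\ell)}\mathbf P\|\le N^{-1/4}\quad(1\le\ell\le r).\tag{B.1}$$

**Lemma B.2.** *For large $N$, the probability that $G$ has no short tangle and is not typical is at most $e^{-q}$.*

The proof uses the non-backtracking trace method of Bordenave, Lelarge, and Massoulié (2018). As in Fan and Montanari (2017), we keep the indicator that the whole graph is free of tangles inside the expectation. Because our walks have length only $r$, we can take moments of very high order.

*Proof.* Let $\mathcal T$ be the event that $G$ has no short tangle. Write $\mathbf W=\mathbf A-\mathbf P$, and $p_e=P_{ij}$ for $e=ij$. We treat the three conditions in turn.

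*Degrees.* A given degree exceeds $q$ with probability at most $\Delta^q/q!\le e^{-2q}$.

*The norm of $\mathbf W^{(\ell)}$.* Put $L=2q\ell$. Then $\mathrm{tr}[(\mathbf W^{(\ell)})^{2q}]=\sum_\gamma\prod_eW_e^{n_e}$. The sum is over closed walks of length $L$ that may backtrack only at multiples of $\ell$, and $n_e$ counts the traversals of $e$. Let $\Gamma$ be the graph traced by $\gamma$, let $c=c(\Gamma)$, and let $S_1$ be the set of its $s_1$ edges with $n_e=1$.

For $n_e\ge2$, write
$$W_e^{n_e}=(-p_e)^{n_e}+A_e\big[(1-p_e)^{n_e}-(-p_e)^{n_e}\big].$$
The bracket has modulus at most 1. Expanding the product divides these edges into a set $S_0$, where the first term is taken, and a set $S_2$, where the second is taken. Let $s_0=\sum_{e\in S_0}n_e$.

Multiply by $\mathbb 1_{\mathcal T}$ and integrate over the edges in $S_1\cup S_2$, using
$$\mathbb E[(A_e-p_e)f(A_e)]=p_e(1-p_e)(f(1)-f(0)).$$
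This produces an alternating sum of $2^{s_1}$ values of $\mathbb 1_{\mathcal T}$, in each of which all edges of $S_2$ are present. The sum vanishes if $S_2$ contains a short tangle. It also vanishes if some edge of $S_1$ lies in no short tangle of $G\cup\Gamma$, since the indicator then does not depend on that edge.

Let $\pi_\gamma$ be the probability that all edges of $S_1$ lie in tangles of $G\cup\Gamma$. By (T1) and Lemma B.1 with $j=\lceil s_1/(7r)\rceil$,
$$\pi_\gamma\le\pi_\gamma^{1/2}\le N^{c/2-j/4}\le N^{c/2}e^{-rs_1/28}.$$
This bound is trivial when $s_1=0$. So the term indexed by $(\gamma,S_0)$ vanishes unless $S_2$ has no short tangle, and its modulus is at most

$$N^{c/2}\,(2e^{-r/28})^{s_1}(\Delta/N)^{s_0/2}\prod_{e\in E(\Gamma)}p_e.\tag{B.2}$$

We sum (B.2) over the shape of $\Gamma$, its embedding in $[N]$, and the walk on it.

(i) *Shapes.* A node of degree one forces a backtrack, so $\Gamma$ has at most $2q$ such nodes. A spanning tree thus has at most $2q+2c$ leaves. Hence $\Gamma$ can be built from one node by successively attaching at most $2q+2c$ paths and then adding $c$ edges. This leaves at most $L^{4q+6c}$ shapes.

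(ii) *Embeddings.* For $k\ge1$, Cauchy–Schwarz gives $(\mathbf P^k\mathbf 1)_i\le(\Delta/\sqrt N)\mu_1^{k-1}\sqrt N\le\Delta\mu_1^k$. Also, $e(\Gamma)\le q\ell+s_1/2$. Bound each non-tree edge by $\Delta/N$ and sum out the paths in reverse order. The sum of $\prod_ep_e$ over embeddings is then at most
$$N^{1-c}\Delta^{2q+3c}\mu_1^{q\ell+s_1/2}.$$

(iii) *Walks.* Fix the shape and $s=s_0+s_1$. Specify the times and endpoints of the $s$ steps in $S_0\cup S_1$, and the positions at multiples of $\ell$. There are at most $L^{3s+2q}$ choices, and they determine $S_0$, $S_1$ and $S_2$. The rest of $\gamma$ consists of at most $2q+s$ non-backtracking walks in $S_2$, with known endpoints and known lengths at most $r$. By (T2), there are at most $2^{2q+s}$ completions.

Combining these bounds, and using $(\Delta/N)^{1/2}\le e^{-r/28}$, we get
$$\mathbb E\big[\mathbb 1_{\mathcal T}\,\mathrm{tr}[(\mathbf W^{(\ell)})^{2q}]\big]\le N\mu_1^{q\ell}(2\Delta L^3)^{2q}\sum_{c\ge0}\Big(\frac{\Delta^3L^6}{\sqrt N}\Big)^c\sum_{s\ge0}\big(4L^3\sqrt{\mu_1}\,e^{-r/28}\big)^s.$$
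Since $L\le m^3=e^{o(r)}$, both series are at most 2 for large $N$. Also $2e\Delta L^3\le m^{10}$. Markov's inequality gives
$$\mathbb P\big(\mathcal T,\ \|\mathbf W^{(\ell)}\|>m^{10}\mu_1^{\ell/2}\big)\le4Ne^{-2q}.$$

*The norm of $\mathbf P\mathbf W^{(\ell)}\mathbf P$.* Let $Z$ be an entry of this matrix. Expand $\mathbb EZ^{2q}$ over $2q$-tuples of non-backtracking walks of length $\ell$, and let $\Gamma$ be the union of a tuple. A tuple contributes only if every edge is used at least twice, and it then contributes at most $(\Delta/N)^{4q+e(\Gamma)}$.

A non-backtracking walk in a tree repeats no edge, so every tree component of $\Gamma$ contains at least two of the walks. Thus $v(\Gamma)-e(\Gamma)\le q$. With $L'=2q(\ell+1)$, there are at most $(L')^{L'}$ patterns of coincidences among the nodes. Hence
$$\mathbb EZ^{2q}\le(\Delta/N)^{4q}(\Delta L')^{L'}N^q=\big(N^{-3/2+o(1)}\big)^{2q}.$$
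So $\mathbb P(|Z|>N^{-5/4})\le e^{-2q}$. If all entries are at most $N^{-5/4}$ in modulus, the norm is at most $N^{-1/4}$.

The total probability is at most $(N+4Nr+N^2r)e^{-2q}\le e^{-q}$. ∎

### B.3. The Event $\Omega$

Let $S$ be the set of edges in short tangles, so that $G_0=G-S$ has no short tangle. Define
$$\Omega=\{\mathrm{ex}(F)<m\text{ and }G_0\text{ is typical}\}.$$
If $\mathrm{ex}(F)<m$, then $|S|\le e(F)\le7rm$ by (T1).

Since all $p_e\le1/2$, adding edges to a graph cannot increase its probability. There are at most $N^{14rm}$ sets of at most $7rm$ edges. Summing over the possible values of $G_0$ and $S$, Lemmas B.1 and B.2 give
$$\mathbb P(\Omega^c)\le N^{-m/2}+N^{14rm}e^{-m^2}\le e^{-m}.$$
The rest of the proof is deterministic.

### B.4. An Approximate Inverse

Let $u_0=1/((1+\varepsilon)\sqrt{\mu_1})$. The following matrix appears in the weighted Ihara–Bass formula (Watanabe and Fukumizu 2009; Benaych-Georges, Bordenave, and Knowles 2020):
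$$M_{\mathbf W}(u)_{ij}=\delta_{ij}\Big(1+\sum_k\frac{u^2W_{ik}^2}{1-u^2W_{ik}^2}\Big)-\frac{uW_{ij}}{1-u^2W_{ij}^2}.$$
For an adjacency matrix, $\mathbf M_{\mathbf A_J}(1/\zeta)=\mathcal H_\zeta(J)$.

**Lemma B.3.** *Let $\mathbf W$ be symmetric, with zero diagonal, entries in $[-1,1]$, and absolute row sums at most $m^{O(1)}$. Suppose that $\|\mathbf W^{(\ell)}\|\le m^{O(1)}\mu_1^{\ell/2}$ for $\ell\le r$. Then, uniformly for $0\le u\le u_0$, the matrix $\mathbf M_{\mathbf W}(u)$ is positive definite, it and its inverse have norm at most $m^{O(1)}$, and*
$$\mathbf M_{\mathbf W}(u)^{-1}\approx\sum_{\ell=0}^ru^\ell\mathbf W^{(\ell)}.$$

*Proof.* We first work with formal power series in $u$. Let $\mathbf s_i$ be row $i$ of $\sum_{\ell\ge0}u^\ell\mathbf W^{(\ell)}$. Let $\mathbf s_{ik}$ be the part of $\mathbf s_i$ coming from walks whose first step is $i\to k$. With $w=uW_{ik}$, we have
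$$\mathbf s_{ik}=w(\mathbf s_k-\mathbf s_{ki}),\qquad\mathbf s_{ki}=w(\mathbf s_i-\mathbf s_{ik}).$$
So $\mathbf s_{ik}=(w\mathbf s_k-w^2\mathbf s_i)/(1-w^2)$. Substituting into $\mathbf s_i=\mathbf e_i^T+\sum_k\mathbf s_{ik}$ gives $\mathbf M_{\mathbf W}(u)\sum_{\ell\ge0}u^\ell\mathbf W^{(\ell)}=\mathbf I$.

Write $\mathbf M_{\mathbf W}(u)=\sum_ku^k\mathbf M_k$. The row sum bound gives $\|\mathbf M_k\|\le m^{O(1)}$ uniformly in $k$. By the formal identity, for $0\le u\le u_0$,
$$\Big\|\mathbf M_{\mathbf W}(u)\sum_{\ell\le r}u^\ell\mathbf W^{(\ell)}-\mathbf I\Big\|\le\sum_{\ell\le r,\ k+\ell>r}u^{k+\ell}\|\mathbf M_k\|\,\|\mathbf W^{(\ell)}\|\le m^{O(1)}(1+\varepsilon)^{-r}.$$
This gives invertibility, the norm bounds, and the approximation. Positive definiteness follows by continuity from $\mathbf M_{\mathbf W}(0)=\mathbf I$. ∎

### B.5. Comparison of Inertias

Work on $\Omega$, and let $u=1/\zeta\le u_0$. Write $\mathbf A_0$ for the adjacency matrix of $G_0$, and put $\mathbf W=\mathbf A_0-\mathbf P$ and $\mathbf M=\mathbf M_{\mathbf W}(u)$. Let $U$ be the set of endpoints of the edges in $S$, and let $F_0=F-S$, on the node set of $F$.

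Lemma B.3 applies to $\mathbf W$ by (B.1). It also applies to $\mathbf A_{F_0}$, since (T2) gives $\|\mathbf A_{F_0}^{(\ell)}\|\le2v(F)$ for $\ell\le r$.

Compare the terms defining $\mathbf M$ with those of $\mathcal H_\zeta(G_0)+u\mathbf P$. They differ by $O(P_{ij})$ at an edge of $G_0$, and by $O(P_{ij}^2)$ at a non-edge. The absolute row sums of the difference are $O((q\Delta+\Delta^2)/N)$. Hence $\mathcal H_\zeta(G_0)\approx\mathbf M-u\mathbf P$.

Let $\boldsymbol\Lambda$ be the diagonal matrix of the eigenvalues of $\mathbf P$ with modulus above $N^{-1/10}$, and let $\mathbf V$ contain the corresponding orthonormal eigenvectors. Let $\mathbf E$ be the $U\times U$ block of $\mathcal H_\zeta(G)-\mathcal H_\zeta(G_0)$, which vanishes outside this block. Let $\mathbf I_U$ consist of the columns of the identity indexed by $U$. Define
$$\mathbf C=(-u\boldsymbol\Lambda)\oplus\mathbf E,\qquad\mathbf X=[\mathbf V,\ \mathbf I_U],\qquad\mathbf M'=\mathbf I\oplus\mathcal H_\zeta(F_0),\qquad\mathbf X'=\mathbf I\oplus\mathbf I_U.$$
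Then $\|\mathbf C\|\le m^{O(1)}$, and

$$\mathcal H_\zeta(G)\approx\mathbf M+\mathbf X\mathbf C\mathbf X^T,\qquad\mathbf Y:=(\mathbf I-u\boldsymbol\Lambda)\oplus\mathcal H_\zeta(F)=\mathbf M'+\mathbf X'\mathbf C\mathbf X'^T.\tag{B.3}$$

We claim that

$$\boldsymbol\Sigma:=\mathbf X^T\mathbf M^{-1}\mathbf X\ \approx\ \boldsymbol\Sigma':=\mathbf X'^T\mathbf M'^{-1}\mathbf X'.\tag{B.4}$$

We expand $\mathbf M^{-1}$ by Lemma B.3, use $\mathbf V=\mathbf P\mathbf V\boldsymbol\Lambda^{-1}$, and check the three blocks.

1. For $1\le\ell\le r$, (B.1) gives $\|\mathbf V^T\mathbf W^{(\ell)}\mathbf V\|\le N^{1/5-1/4}$. So $\mathbf V^T\mathbf M^{-1}\mathbf V\approx\mathbf I$.

2. For $0\le\ell\le r$, each row of $\mathbf W^{(\ell)}\mathbf P$ has Euclidean norm at most $(q+\Delta)^\ell\Delta/\sqrt N=N^{-1/2+o(1)}$. Since $|U|\le7rm$, we get $\mathbf I_U^T\mathbf M^{-1}\mathbf V\approx\mathbf 0$.

3. For $1\le\ell\le r$, a telescoping sum gives
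$$|W^{(\ell)}_{ij}-(\mathbf A_0^{(\ell)})_{ij}|\le\big((\mathbf A_0+\mathbf P)^\ell-\mathbf A_0^\ell\big)_{ij}\le\ell(q+\Delta)^{\ell-1}\Delta/N=N^{-1+o(1)}.$$
Let $i,j\in U$. A non-backtracking walk of length at most $r$ from $i$ to $j$ in $G_0$, together with short tangles through $i$ and $j$, forms a tangle of $G$. So the walk lies in $F_0$, and $(\mathbf A_0^{(\ell)})_{ij}=(\mathbf A_{F_0}^{(\ell)})_{ij}$. Lemma B.3 now gives $\mathbf I_U^T\mathbf M^{-1}\mathbf I_U\approx\mathbf I_U^T\mathcal H_\zeta(F_0)^{-1}\mathbf I_U$.

This proves (B.4).

The matrix $\mathbf M^{-1/2}(\mathbf M+\mathbf X\mathbf C\mathbf X^T)\mathbf M^{-1/2}$ has the same eigenvalues different from 1, with multiplicity, as $\mathbf I+\boldsymbol\Sigma^{1/2}\mathbf C\boldsymbol\Sigma^{1/2}$. The same holds for the primed matrices. For positive semidefinite matrices, $\|\boldsymbol\Sigma^{1/2}-\boldsymbol\Sigma'^{1/2}\|\le\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|^{1/2}$ (Bhatia 1997, Theorem X.1.1). So (B.4) implies
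$$\boldsymbol\Sigma^{1/2}\mathbf C\boldsymbol\Sigma^{1/2}\approx\boldsymbol\Sigma'^{1/2}\mathbf C\boldsymbol\Sigma'^{1/2}.$$
By (B.3), Weyl's inequality and Sylvester's law of inertia, there is a negligible $\eta_1>0$ with
$$\mathsf n(\mathbf Y+\eta_1\mathbf M'<0)\le\hat K_\zeta\le\mathsf n(\mathbf Y-\eta_1\mathbf M'<0).$$
As $\|\mathbf M'\|\le m^{O(1)}$, there is a negligible $\eta_2>0$ with
$$\mathsf n(\mathbf Y<-\eta_2)\le\hat K_\zeta\le\mathsf n(\mathbf Y<\eta_2).$$

The block $\mathbf I-u\boldsymbol\Lambda$ contributes $|\{i:\mu_i>\zeta(1+\eta_2)\}|$ on the left and $|\{i:\mu_i>\zeta(1-\eta_2)\}|$ on the right. Since $\mu_i\le\Delta$, inequality (4) follows for any negligible $\eta\ge2\Delta\eta_2$. All estimates were uniform in $u$. The same argument for $G_0$, with the blocks involving $U$ and $F$ omitted, gives (5). ∎

## Appendix C. Proofs of Theorems 3.4 and 4.1

### C.1. Proof of Theorem 3.4

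For $\zeta'\in\mathcal J$ we have $K(\zeta'\pm\eta)=K$, so (4) gives part (a). Also $\zeta'\le\Delta$ and $e^{-m}\le N^{-\Delta^2\log N}$. The probability of $\Omega^c$ is therefore of smaller order than all the probabilities below.

**Upper bound in (b).** Let $k=I(\zeta-\delta)\ge1$. Suppose that $\Omega$ holds and $\mathrm{ex}(F)<k$. Each component of $F$ has positive excess, so each has cyclomatic number at most $k$. For $\zeta'\in\mathcal J$ with $\zeta'\ge\zeta$, Proposition 3.3(a) gives
$$\mathcal H_{\zeta'}(F)\succeq\frac{\delta}{7rm(\Delta+1)}\,\mathbf I\succ\eta\mathbf I.$$
So $\hat K_{\zeta'}=K$ by (4). Finally, Lemma B.1 with $\Gamma$ empty gives $\mathbb P(\mathrm{ex}(F)\ge k)\le N^{-(1-o(1))k}$.

**Appearance of subgraphs.** Since $\mu_K>1$, we have $K\le\sum_i\mu_i^2\le\Delta^2$. Since $\bar{\mathbf P}\succeq0$, we have $\mathrm{tr}\,\bar{\mathbf P}\ge\mu_1\ge1$, and some community contributes at least $1/K$ to this trace. That community contains a set $V_*$ of at least $N/(2K\Delta)$ nodes with $\bar P_{ii}\ge1/(2KN)$. For distinct $i,j\in V_*$,
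$$P_{ij}=(\bar P_{ii}\bar P_{jj})^{1/2}\ge\frac1{2KN}.$$
Together with (1), this shows that a fixed core $J$ of excess $k$ has $\mathbb EX_J=N^{-k+o(1)}$, and $\mathbb EX_J=\Theta(N^{-k})$ if $\Delta$ is bounded.

Let $\mathcal F$ be a fixed, finite, nonempty family of cores of excess $k\ge1$, and put $X=\sum_{J\in\mathcal F}X_J$. By (T1), the union of two distinct copies has excess at least $k+1$. So $\mathbb E[X(X-1)]\le N^{-k-1+o(1)}$, and the Bonferroni inequalities give

$$\mathbb P(X\ge1)=(1+o(1))\sum_{J\in\mathcal F}\mathbb EX_J=N^{-k+o(1)}.\tag{C.1}$$

Next, fix $a>0$, and suppose that $\Omega$ holds and $F$ contains a graph $J$ with $\sigma_\zeta(J)\le-a$. By Lemma 3.1(a), the least eigenvalue of $\mathcal H_\zeta(F)$ is at most $-a/(7rm\Delta^2)<-\eta$. By (4), for large $N$,

$$\text{on }\Omega,\qquad J\subseteq F\ \text{ and }\ \sigma_\zeta(J)\le-a\quad\Longrightarrow\quad\hat K_\zeta>K.\tag{C.2}$$

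**Lower bound in (b).** By passing to subsequences, it suffices to treat two cases.

First suppose that $\zeta\to\infty$. Let $J$ be the clique on $n=\lceil\zeta\rceil+3$ fixed nodes of $V_*$. It is present with probability at least
$$(2KN)^{-n(n-1)/2}=N^{-(1/2+o(1))\zeta^2}.$$
When present, it lies in $F$, because it is a union of 4-cliques. The all-ones vector gives $\sigma_\zeta(J)\le n(\zeta-1)(\zeta+2-n)\le-1$. Now apply (C.2).

Second, suppose that $\zeta\to\zeta_\infty<\infty$ and that $k=I(\zeta+\delta)$ is constant. Then $\varrho(Q_{k+1})=t_{k+1}>\zeta_\infty$. By Lemma 3.1(b), $\sigma_\zeta(Q_{k+1})$ tends to a negative limit. The core $Q_{k+1}$ has excess $k$ and is a tangle for large $N$. Now apply (C.1) and (C.2).

**Part (c).** The family $\mathcal F_\zeta$ is finite by Proposition 3.3(b) and Lemma 3.1(b). Its subfamily $\mathcal F_\zeta^+$ of cores with $\varrho>\zeta$ contains $Q_{k+1}$. By (C.1) and (C.2),
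$$\mathbb P(\hat K_\zeta\ne K)\ge(1-o(1))\sum_{J\in\mathcal F_\zeta^+}\mathbb EX_J.$$

Conversely, suppose that $\Omega$ holds, $\mathrm{ex}(F)\le k$, and $\hat K_\zeta\ne K$. By (4), some component $J$ of $F$ satisfies
$$\sigma_\zeta(J)<7rm\zeta^2\eta=o(1).$$
This component is a core. By Proposition 3.3(a), its excess is exactly $k$ for large $N$. By Proposition 3.3(b), it belongs to a finite family that does not depend on $N$. Hence $\sigma_\zeta(J)\le0$ for large $N$, which means $J\in\mathcal F_\zeta$. With Lemma B.1, we obtain
$$\mathbb P(\hat K_\zeta\ne K)\le\sum_{J\in\mathcal F_\zeta}\mathbb EX_J+N^{-k-1+o(1)}+e^{-m}.$$
These two bounds give all the assertions in (c). ∎

### C.2. Proof of Theorem 4.1

Apply Proposition 3.2 with $\varepsilon/2$ in place of $\varepsilon$, and work on $\Omega$. All degrees of $G$ are at most $q+7rm<e^r$, so the algorithm passes Step 1.

By (5), $\mathbf H_t(G_0)$ has a negative eigenvalue for $(1+\varepsilon/2)\sqrt{\mu_1}\le t\le\mu_1-\eta$, and has none for $t>\mu_1+\eta$. The first range has length at least $\varepsilon$ for large $N$. Hence $|\hat\mu-\mu_1|\le\eta+1/N$, and so
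$$(1+\varepsilon/2)\sqrt{\mu_1}\le\hat\zeta\le\mu_K-\eta.$$
Since (5) holds simultaneously for all such parameters, $\hat K=K$. For the last assertion, take $m=\lceil(\Delta\log N)^2\exp((\log N)^{1/3})\rceil$. ∎
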